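# A short proof of geometric convergence for the DA and Haar PX-DA algorithms in Student t regression with a proper posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study multivariate linear regression with $n$ observations, $k$ covariates, a $d$-dimensional response and Student $t$ errors with $\nu$ degrees of freedom, under the usual non-informative prior. The covariate and response matrices, placed side by side, are assumed to have full column rank. Roy and Hobert (2009) proved that the data augmentation (DA) and Haar PX-DA algorithms for this model are geometrically ergodic when $\nu+d>2$ and $n<\nu+k-2$. We give a short proof that needs neither a drift nor a minorization condition. It rests on one observation: in this range, the posterior density of the missing data is a product of gamma densities and a log-concave function. The Cauchy–Schwarz and Brascamp–Lieb inequalities then bound the convergence rate of both chains by $(n-k)/(\nu+d-2)$, under the weaker condition $n<\nu+d+k-2$. A variant of the argument gives geometric ergodicity, without an explicit rate, whenever the posterior is proper.

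*Key words and phrases.* Brascamp–Lieb inequality, Data augmentation algorithm, Geometric ergodicity, Log-concavity, Robust multivariate regression, Spectral gap

## 1 Introduction

Suppose that responses $y_1,\dots,y_n\in\mathbb R^d$ are related to known covariates $x_1,\dots,x_n\in\mathbb R^k$ by

$$y_i=\beta^Tx_i+\varepsilon_i ,$$

where the errors are independent, each with density proportional to $|\Sigma|^{-1/2}(1+\varepsilon^T\Sigma^{-1}\varepsilon/\nu)^{-(\nu+d)/2}$. The number $\nu>0$ is fixed. The unknown parameter $\theta=(\beta,\Sigma)$ consists of a $k\times d$ matrix and a $d\times d$ positive definite matrix, and it has the improper prior density $|\Sigma|^{-(d+1)/2}$. Write $X$ and $y$ for the matrices with rows $x_i^T$ and $y_i^T$. Throughout, we assume that

$$\Lambda=(X:y)\quad\text{has rank } d+k. \tag{1}$$

In particular, $n\ge d+k$. The algorithms considered here are not defined without (1), and Roy and Hobert (2009) make the same assumption.

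The posterior can be explored with the DA algorithm of Liu (1996), or with the Haar PX-DA algorithm that Roy and Hobert (2009) derived from it. The main theorem of the latter paper states that the DA chain is geometrically ergodic if $\nu+d>2$ and $n<\nu+k-2$. Its proof obtains a drift condition from matrix normal moments, Wishart moments and a matrix inequality, constructs a minorization condition, and applies a theorem of Rosenthal (1995). The Haar PX-DA chain is then handled by a comparison theorem of Hobert and Marchev (2008).

Later proofs follow the same plan. Hobert, Jung, Khare and Qin (2018) simplified the minorization and treated other error distributions, but kept the drift calculation. They also asked whether the restriction on the sample size is necessary. Li, Qin and Jones (2022) extended the results to incomplete data. Hamura (2024) used another drift function to obtain a different, data-dependent sufficient condition. Hamura (2026) showed that the DA operator is not trace-class when $d=1$, so that route to geometric ergodicity is closed.

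Our proof works with the normalizing constant $Z(q)$ of the conditional density of $\theta$ given the missing data $q$. We show in a few lines that $(q_1\cdots q_n)^{(n-k)/2}Z(q)$ is log-concave, and we use this fact twice. It bounds the gradient of $g(q)=E[f(\theta)\mid q]$ in terms of the conditional variance of $f$. It also bounds the variance of $g$ in terms of that gradient, through the Brascamp–Lieb inequality. Together, these bounds say that conditioning on $q$ shrinks variances by a fixed factor, and the convergence of both chains follows. The Brascamp–Lieb inequality is the only outside theorem needed, and no general theory of Markov chains is used.

The passage from a gradient inequality to the spectral gap of a two-block Gibbs sampler is a known technique. See Chen, Chewi, Salim and Wibisono (2022) for the proximal sampler, Srinivasan (2025) for general two-scale criteria, and especially Kumar, Sarkar, Tian and Zhu (2026, Proposition 3) for exponential families. What we add is the log-concavity, which makes the technique apply to this model. We prove the required form of the technique in full.

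Section 2 contains the log-concavity lemma, and Section 3 describes the algorithms. In Section 4 we prove that both chains converge at rate at most $(n-k)/(\nu+d-2)$ when $n<\nu+d+k-2$. This includes the theorem of Roy and Hobert. Section 5, which is not needed for that theorem, shows that both chains are geometrically ergodic whenever the posterior is proper.

## 2 The Missing Data and Their Posterior Density

We suppress dependence on the data and put

$$a=\frac{\nu+d}{2},\qquad b=\frac{n-k}{2},\qquad r_i=r_i(\theta)=(y_i-\beta^Tx_i)^T\Sigma^{-1}(y_i-\beta^Tx_i).$$

The $t$ model is obtained by taking independent $q_i\sim\mathrm{Gamma}(\nu/2,\nu/2)$ and then $\varepsilon_i\mid q_i\sim \mathrm N_d(0,\Sigma/q_i)$. (The second gamma parameter is a rate.) The joint posterior of $\theta$ and $q\in\mathbb R_+^n=(0,\infty)^n$ is therefore

$$\pi(\theta,q)\propto|\Sigma|^{-(n+d+1)/2}\prod_{i=1}^n q_i^{a-1}e^{-q_i(\nu+r_i)/2}. \tag{2}$$

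With $r=(r_1,\dots,r_n)^T$ and $D=\mathrm{diag}(q_1,\dots,q_n)$, define

$$Z(q)=\int|\Sigma|^{-(n+d+1)/2}e^{-q^Tr/2}\,d\theta,\qquad F(q)=|D|^b\,Z(q).$$

Integrating $\theta$ out of (2) gives

$$\pi(q)\propto F(q)\prod_{i=1}^n q_i^{a-b-1}e^{-\nu q_i/2}. \tag{3}$$

The formula in the next lemma is known (Roy and Hobert, 2009, Section 2). We include its derivation for completeness.

**Lemma 1.** *Under (1), there is a constant $c\in(0,\infty)$ such that*

$$Z(q)=c\,|X^TDX|^{\,b-d/2}\,|\Lambda^TD\Lambda|^{-b}. \tag{4}$$

*Moreover, $F$ is log-concave on $\mathbb R_+^n$.*

*Proof.* Let $S$ be the Schur complement of $X^TDX$ in $\Lambda^TD\Lambda$. It is positive definite, and $|S|=|\Lambda^TD\Lambda|/|X^TDX|$. With $\mu=(X^TDX)^{-1}X^TDy$, completing the square gives

$$q^Tr=\mathrm{tr}\Big[\Sigma^{-1}\big\{(\beta-\mu)^TX^TDX(\beta-\mu)+S\big\}\Big].$$

The Gaussian integral over $\beta$ contributes a constant times $|\Sigma|^{k/2}|X^TDX|^{-d/2}$. What remains is an inverse Wishart integral with $n-k\ge d$ degrees of freedom, which equals a constant times $|S|^{-b}$. This proves (4).

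Now $\log|X^TDX|$ is concave in $q$, because $\log\det$ is concave on positive definite matrices, and its coefficient $b-d/2$ is non-negative. By the Cauchy–Binet formula,

$$\frac{|\Lambda^TD\Lambda|}{|D|}=\sum_{I}|\Lambda_I|^2\prod_{i\notin I}\frac1{q_i}, \tag{5}$$

where $I$ runs over the sets of $d+k$ rows and $\Lambda_I$ is the corresponding submatrix. Each non-zero term is log-convex, and hence so is the sum. Its power $-b$ is therefore log-concave. □

Let $s=\max_iq_i$. Equations (4) and (5) show that $F$ is bounded above by a constant times a non-negative power of $s$. Thus (3) is integrable when $a>b$; that is,

$$\text{the posterior is proper if } n<\nu+d+k. \tag{6}$$

Also, $Z$ is decreasing in each coordinate by its definition, and homogeneous of degree $-nd/2$ by (4). Hence

$$Z(q)\ge s^{-nd/2}\,Z(1,\dots,1). \tag{7}$$

## 3 The Two Algorithms and Their Markov Operators

The Haar PX-DA algorithm moves from $\theta$ to $\theta'$ in three steps. The DA algorithm omits the second.

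1. Draw $q\sim\pi(q\mid\theta)$; that is, draw the $q_i$ independently from $\mathrm{Gamma}\big(a,(\nu+r_i)/2\big)$.
2. With $w=\sum_iq_i$, draw $\gamma\sim\mathrm{Gamma}(n\nu/2,\nu w/2)$ and replace $q$ by $\gamma q$.
3. Draw $\theta'$ from the density $\pi(\theta\mid q)=|\Sigma|^{-(n+d+1)/2}e^{-q^Tr/2}/Z(q)$.

Assume that the posterior is proper. Then Step 2 preserves $\pi(q)$. Indeed, (3) and the homogeneity of $Z$ show that, under $\pi(q)$, the sum $w$ is independent of $q/w$ and has the $\mathrm{Gamma}(n\nu/2,\nu/2)$ distribution. Step 2 simply redraws $w$ from this distribution.

From now on, expectations, variances and the $L^2$ norm $\|\cdot\|_2$ refer to (2). Define

$$(Tf)(q)=E[f(\theta)\mid q],\qquad (T^*g)(\theta)=E[g(q)\mid\theta].$$

Let $R$ be the Markov operator of Step 2 for Haar PX-DA, and the identity for DA. In both cases, the Markov operator of the chain is

$$P=T^*RT$$

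(compare Liu, Wong and Kong, 1994; Hobert and Marchev, 2008). We regard these operators as acting on square integrable functions with mean zero. Then $T^*$ is the adjoint of $T$, and $\|R\|\le1$ by Jensen's inequality, so that

$$\|P\|\le\|T\|^2. \tag{8}$$

## 4 Geometric Convergence with an Explicit Rate

Let $\Pi$ be the posterior distribution of $\theta$. A chain is *geometrically ergodic* if there are a constant $\lambda<1$ and a finite function $M$ such that

$$\sup_A\big|P^m(\theta,A)-\Pi(A)\big|\le M(\theta)\,\lambda^m\qquad\text{for all }\theta\text{ and all }m\ge1. \tag{9}$$

The first use of Lemma 1 is an inequality of Cramér–Rao type.

**Lemma 2.** *Assume (1). If $f$ is bounded and measurable, then $g=Tf$ is bounded and smooth, and*

$$\|D\nabla g(q)\|^2\le b\,\mathrm{Var}(f\mid q).$$

*Proof.* The densities $\pi(\theta\mid q)$ form an exponential family with natural parameter $q$ in the open set $\mathbb R_+^n$. We may therefore differentiate under the integral sign to get

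$$\nabla g=-\mathrm{Cov}(f,r/2\mid q),\qquad \mathrm{Cov}(r/2\mid q)=\nabla^2\log Z=\nabla^2\log F+bD^{-2}\preceq bD^{-2}.$$

Fix $q$ and take $v=D^2\nabla g$. By the Cauchy–Schwarz inequality,

$$\|D\nabla g\|^4=\mathrm{Cov}(f,v^Tr/2\mid q)^2\le\mathrm{Var}(f\mid q)\,b\,v^TD^{-2}v=b\,\mathrm{Var}(f\mid q)\,\|D\nabla g\|^2. \qquad\square$$

**Lemma 3.** *Assume that (1) holds and that the posterior is proper. Suppose that, for some $\kappa>0$,*

$$\kappa\,\mathrm{Var}(g)\le E\|D\nabla g\|^2\qquad\text{for all bounded smooth } g \text{ on }\mathbb R_+^n. \tag{10}$$

*Then both chains satisfy $\|P\|\le\lambda$ and (9), with $\lambda=b/(b+\kappa)$.*

*Proof.* Let $f$ be bounded and $g=Tf$. By (10), Lemma 2 and the law of total variance,

$$\kappa\,\mathrm{Var}(g)\le b\,E\,\mathrm{Var}(f\mid q)=b\,\{\mathrm{Var}(f)-\mathrm{Var}(g)\}.$$

Thus $\mathrm{Var}(g)\le\lambda\mathrm{Var}(f)$. Bounded functions are dense in $L^2$, so $\|T\|^2\le\lambda$, and (8) gives $\|P\|\le\lambda$.

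Now fix any starting point $\theta$, and put $\ell(q)=\pi(q\mid\theta)/\pi(q)$. As a function of $q$, this is proportional to $e^{-q^Tr/2}/Z(q)$, so (7) bounds it by a multiple of $s^{nd/2}$. Gamma variables have moments of all positive orders, and hence $\|\ell\|_2^2=\int\ell(q)\,\pi(q\mid\theta)\,dq<\infty$. For $f=1_A-\Pi(A)$, we have $\|f\|_2\le1$ and

$$\big|P^m(\theta,A)-\Pi(A)\big|=\Big|\int (RTP^{m-1}f)(q)\,\ell(q)\,\pi(q)\,dq\Big|\le\|\ell\|_2\,\lambda^{m-1/2}. \qquad\square$$

The second use of Lemma 1 supplies (10).

**Theorem 1.** *If (1) holds and $n<\nu+d+k-2$, then the posterior is proper, and the DA and Haar PX-DA chains both satisfy $\|P\|\le\lambda$ and (9), with*

$$\lambda=\frac{n-k}{\nu+d-2}<1.$$

*Proof.* The hypothesis says that $\kappa=a-b-1$ is positive, and (6) gives propriety. Let $U=-\log\pi(q)$. By (3) and Lemma 1,

$$\nabla^2U=\kappa D^{-2}-\nabla^2\log F\succeq\kappa D^{-2}.$$

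The Brascamp–Lieb inequality (Appendix A) now gives, for bounded smooth $g$,

$$\mathrm{Var}(g)\le E\big[\nabla g^T(\nabla^2U)^{-1}\nabla g\big]\le\kappa^{-1}E\|D\nabla g\|^2.$$

So Lemma 3 applies, with $\lambda=b/(a-1)$. □

Since $\nu+k-2<\nu+d+k-2$, we have recovered Theorem 1 and Corollary 1 of Roy and Hobert (2009).

**Corollary 1.** *If (1) holds, $\nu+d>2$ and $n<\nu+k-2$, then the DA and Haar PX-DA chains are geometrically ergodic.*

**Remark 1.** The bound on $\|P\|$ is attained by the DA chain when $n=d+k$ and $\nu>4$. In that case $Z(q)\propto|D|^{-d/2}$, and the $q_i$ have their prior distribution. Differentiating $Z$ gives $E[r_i\mid q]=d/q_i$ and $E[r_i^2\mid q]=d(d+2)/q_i^2$, so $r_i$ is square integrable. Since $E[1/q_i\mid\theta]=(\nu+r_i)/(\nu+d-2)$, the function $r_i-Er_i$ is an eigenfunction with eigenvalue $\lambda$.

**Remark 2.** Formula (4) also reduces the classical drift calculation to one differentiation. Each determinant in (4) has the form $A+Bq_i$, with $A,B\ge0$ free of $q_i$. Its logarithmic derivative in $q_i$ therefore lies in $[0,1/q_i]$, and

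$$E[r_i\mid q]=-2\,\partial_i\log Z(q)\le(n-k)/q_i.$$

Under the hypotheses of Theorem 1, the DA chain thus satisfies $PV\le\lambda V+n\nu\lambda$ for Roy and Hobert's function $V=\sum_ir_i$. On each set $\{V\le l\}$, the density $\pi(q\mid\theta)$ is at least $\{\nu/(\nu+l)\}^{na}$ times a product of $\mathrm{Gamma}(a,(\nu+l)/2)$ densities, which is the minorization of Hobert et al. (2018). A drift condition with coefficient below one, together with a minorization on every sublevel set, implies geometric ergodicity (Rosenthal, 1995, Theorem 12). This gives a second short proof for the DA chain, although without the rate $\lambda$.

## 5 Geometric Convergence for Every Proper Posterior

Lemmas 2 and 3 place no upper bound on $n$. To remove that bound from Theorem 1, we need only establish (10) with some positive constant. The idea is that the density of $\log q$ is comparable to a finite mixture of log-concave densities. The remaining steps are familiar perturbation and mixture arguments (see Holley and Stroock, 1987; Chafaï and Malrieu, 2010).

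**Theorem 2.** *If (1) holds and the posterior is proper, then the DA and Haar PX-DA chains both satisfy $\|P\|<1$ and are geometrically ergodic.*

*Proof.* By (3) and (4), the vector $t=(\log q_1,\dots,\log q_n)$ has density

$$p(t)\propto\Big[\,|\Lambda^TD\Lambda|^{-b}\prod_{i=1}^n\exp\big(at_i-\nu e^{t_i}/2\big)\Big]\,|X^TDX|^{\,b-d/2}.$$

By the Cauchy–Binet formula, each determinant is a finite sum of exponentials of affine functions of $t$. In particular, the factor in square brackets is log-concave. For positive numbers $u_1,\dots,u_N$ and $\alpha\ge0$,

$$N^{-1}\sum_ju_j^\alpha\le\Big(\sum_ju_j\Big)^\alpha\le N^\alpha\sum_ju_j^\alpha.$$

Applying this to the terms of $|X^TDX|$, with $\alpha=b-d/2$, yields strictly positive log-concave functions $p_1,\dots,p_N$ and a constant $C$ such that

$$C^{-1}\sum_jp_j\le p\le C\sum_jp_j.$$

Each $p_j$ is integrable because $p$ is. After changing $C$, we may assume that each is a probability density. Write $E_j$ and $\mathrm{Var}_j$ for the mean and variance under $p_j$. By the Poincaré inequality for log-concave densities (Appendix A), there is a finite $C_0$ such that $\mathrm{Var}_j(G)\le C_0E_j\|\nabla G\|^2$ for every $j$ and every bounded smooth $G$.

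Let $h=\min_jp_j$, $\delta=\int h>0$ and $\bar G=\delta^{-1}\int Gh$. Jensen's inequality gives

$$(\bar G-E_jG)^2\le\delta^{-1}\int(G-E_jG)^2h\le\delta^{-1}\mathrm{Var}_j(G).$$

Consequently,

$$\mathrm{Var}_p(G)\le C\sum_jE_j(G-\bar G)^2\le C(1+\delta^{-1})\sum_j\mathrm{Var}_j(G)\le C^2C_0(1+\delta^{-1})\int\|\nabla G\|^2p.$$

If $G(t)=g(q)$, then $\nabla G=D\nabla g$. Hence (10) holds, and Lemma 3 completes the proof. □

The rate in Theorem 2 depends on the data and is not explicit. When $X$ has full column rank and $n\ge d+k$, condition (1) holds and the posterior is proper for Lebesgue-almost every $y$ (Fernández and Steel, 1999). For such data, both algorithms are geometrically ergodic however large $n$ is and however small $\nu$ is. This settles the question of Hobert et al. (2018) for Student $t$ errors and the prior considered here.

## Appendix

### A Two variance inequalities

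**The Brascamp–Lieb inequality** (used in Theorem 1). Let $e^{-U}$ be a probability density on an open convex set $O\subseteq\mathbb R^n$. Suppose that $U$ is twice continuously differentiable, with an everywhere positive definite Hessian. Then every bounded smooth function $g$ on $O$ satisfies

$$\mathrm{Var}(g)\le E\big[\nabla g^T(\nabla^2U)^{-1}\nabla g\big].$$

See Brascamp and Lieb (1976, Theorem 4.1), and Bobkov and Ledoux (2000, Section 2) for convex domains. No boundary condition is required. On $\mathbb R_+^n$, one can apply the inequality on the boxes $(1/j,j)^n$, where $U$ and $g$ are regular up to the boundary, and let $j\to\infty$.

**The Poincaré inequality for log-concave densities** (used only in Theorem 2). For each log-concave probability density on $\mathbb R^n$, there is a finite constant $C_0$ such that every bounded smooth function $G$ satisfies

$$\mathrm{Var}(G)\le C_0\,E\|\nabla G\|^2.$$

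This is due to Kannan, Lovász and Simonovits (1995) and Bobkov (1999). A short proof is given by Bakry, Barthe, Cattiaux and Guillin (2008).
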